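# Adam with Subspace Sampling: Regret Beyond the Best Sampling Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit sampling lets Adam learn how often to draw each training example. The regret bound that Liu, Wu and Mazafari state for this method is governed by $M$, the cumulative second moment under the best fixed sampling distribution, and has a remainder of order $T^{1/4}$. We give a method, AdamSS, that also learns linear relations among the examples. With $K$ gradient evaluations per iteration, it replaces $M$ by the residual $M_r\le M$ left after removing the best $r$-dimensional subspace. At the cost of a constant factor, $r/K$ can be any fixed fraction below one. The remainder becomes independent of $T$, and the subspace may change during training. The cumulative gradient variance can then stay bounded on problems where even ideal importance sampling incurs $\Omega(T/K)$. A lower bound shows that the new sampling term and the admissible rank have optimal order.

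## 1 Introduction

Stochastic gradient methods replace the gradient of a training loss by an estimate from a mini-batch. Adam [1] rescales this estimate separately in each coordinate, and so adapts to differences among parameters. Liu, Wu and Mozafari [2] added adaptivity to differences among examples. Their method, AdamBS, uses a bandit algorithm to learn a distribution $p$ over the $n$ examples and draws the $K$ members of a batch independently from it.

However, a distribution can only express how large each gradient is. It cannot express that some gradients predict others. If all gradients have the same norm, the best distribution is uniform, even when a few examples determine the full gradient. The benchmark in [2] is therefore a limitation, however quickly it is learned.

In this paper we compete with a stronger benchmark, which consists of a distribution together with a subspace of $\mathbb R^n$. The part of the gradients lying in the subspace contributes nothing to it. Our method, AdamSS (Adam with Subspace Sampling), uses part of a batch to predict all $n$ gradients and another part to remove the bias of the prediction.

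The difficulty is that the subspace and the distribution are both unknown, each affects the best choice of the other, and the gradients depend on our earlier choices. We learn the pair through regularized Lewis weights. These weights increase as observations arrive, and their growth pays for the variance incurred. If their sum becomes too large, it certifies that every distribution and low-dimensional subspace has paid a comparable cost, and we restart.

Our main result is Theorem 2. Up to constant factors, each of its three terms is at most the corresponding term in Theorem 2 of [2], and each can be smaller by an unbounded factor. It makes no assumption on the data beyond bounded gradients and convexity of the average loss.

## 2 Related Work

**Bandit sampling methods.** Namkoong et al. [3] learn sampling probabilities from bandit feedback, and AdamBS [2] brings this approach to Adam. Borsos, Krause and Levy [4] compete with the whole simplex, with regret $\tilde O(n^{1/3}T^{2/3})$ in the variance. Kim and Oh [5] identify errors in the analysis of [2]. For a variant that samples without replacement, they state the bound $O\big(d\sqrt T+\sqrt d\,n^{-3/4}((T/K)\ln(n/K))^{1/4}\big)$. All these samplers use only gradient norms. Borsos et al. [6] allow correlated batches, but compete with mixtures of a given list of sampling laws.

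**Structured mini-batches.** Stratification [7], determinantal sampling [8, 9] and least-squares control variates [10] exploit similarity among examples through clusters, a kernel or an approximation space. In particular, [8] obtains variance $O_P(K^{-1-1/s})$ for $s$-dimensional data under regularity assumptions. We are given no such structure, and compete with the best one for the gradients along the run. For a fixed subspace, our estimator is the control-variate cubature of Migliorati and Nobile [11], with nodes chosen by the method of Chkifa and Dolbeault [12]. Our contribution is the online guarantee in Lemma 1.

**Lewis weights and online learning.** Our weight update is a regularized form of the Cohen–Peng iteration [13]. Woodruff and Yasuda develop online Lewis weights [14] and use ridge leverage scores for subspace approximation [15]. In their online setting rows arrive and a coreset is kept. Here columns arrive, and we pay for each before learning from it. We also use three familiar devices: occasional full observations as in label-efficient prediction [16], interleaved learners to absorb a delay [17], and phase counting as in the analysis of paging [18].

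## 3 Preliminaries about Adam

We minimize a convex function $f=\frac1n\sum_{j=1}^nf_j$ over a compact convex set $\mathcal X\subset\mathbb R^d$ of $\ell_\infty$-diameter at most $D$. Example $j$ supplies a gradient $g_j(\theta)$ with Euclidean norm at most $L$, and $\frac1n\sum_jg_j(\theta)\in\partial f(\theta)$. The individual losses need not be convex or smooth.

Write $g_j^t=g_j(\theta_t)$ and $G_t=\frac1n\sum_jg_j^t$. Let $X^t$ be the $n\times d$ matrix with rows $g_j^t$, and put $G_{1:T,i}=(G_{1,i},\dots,G_{T,i})$. For a minimizer $\theta^*$, the regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big[f(\theta_t)-f(\theta^*)\big].$$
This is the definition in [5]. For unbiased mini-batch losses it is also the expectation of the quantity analyzed in the proofs of [2].

Theorem 2 of [2] states, with constants $\rho_1,\rho_2,\rho_3$, the regret bound
$$\rho_1d\sqrt T+\rho_2\sqrt{\frac dK}\left(\frac{\sqrt M}{n}+\frac{L\sqrt{R_\phi}}{np_{\min}}(2nT)^{1/4}\right)+\rho_3,\qquad M=\min_p\mathbb E\sum_{t,j}\frac{\|g_j^t\|^2}{p_j}.\tag{1}$$
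Here $p_{\min}$ is a floor on the probabilities, and $R_\phi^2$ bounds the KL diameter of the restricted simplex. The derivation uses the original regret theorem for Adam, which is invalid [19].

We therefore use the convergent variant AdamNC [19]. Given estimates $\hat G_t$, parameters $\alpha>0$ and $\beta_1\in[0,1)$, and $m_0=v_0=0$, it sets
$$\begin{gathered}m_t=\beta_1m_{t-1}+(1-\beta_1)\hat G_t,\qquad v_t=(1-\tfrac1t)v_{t-1}+\tfrac1t\hat G_t^2,\\ \theta_{t+1}\in\arg\min_{\theta\in\mathcal X}\ \langle m_t,\theta\rangle+\frac1{2\alpha}\sum_i\sqrt{tv_{t,i}}\,(\theta_i-\theta_{t,i})^2.\end{gathered}\tag{2}$$
This is the step $\theta_t-(\alpha/\sqrt t)\,m_t/\sqrt{v_t}$ followed by a weighted projection. Throughout,
$$\rho=\frac{D^2}{2\alpha}+\frac{\beta_1D+2\alpha}{1-\beta_1}.$$

## 4 Adam with Subspace Sampling

For a positive distribution $p$, a subspace $W\subseteq\mathbb R^n$ and a matrix $X$ with rows $X_1,\dots,X_n$, define
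$$c_{p,W}(X)=\min\Big\{\sum_j\frac{\|X_j-H_j\|^2}{p_j}:\text{ every column of }H\text{ lies in }W\Big\}.$$
This is a fixed positive semidefinite quadratic form summed over the columns of $X$. For a deterministic interval $\mathcal I$ of iterations, the benchmark and the cumulative variance are
$$M_r(\mathcal I)=\inf_{p,\ \dim W\le r}\mathbb E\sum_{t\in\mathcal I}c_{p,W}(X^t),\qquad V(\mathcal I)=\mathbb E\sum_{t\in\mathcal I}\|\hat G_t-G_t\|^2.$$
We omit $\mathcal I$ when it is $\{1,\dots,T\}$. Like $M$, the benchmark is evaluated along the method's own iterates. Taking $W=\{0\}$ gives $M_r\le M_0\le M$.

### 4.1 Adaptive Mini-Batch Construction

Let $6\le K\le n$, choose an integer $0\le r\le K-6$, and set
$$k=\lfloor(K-r)/6\rfloor,\qquad \kappa=K/k\le\frac{12K}{K-r}.$$
A *state* is a positive vector $\pi\in\mathbb R^n$ together with an $n\times n$ matrix $\Gamma\succeq0$. Associate with it
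$$\Pi=\operatorname{diag}(\pi),\qquad A=\Pi^{-1/2}\Gamma\Pi^{-1/2},\qquad \operatorname{df}=\operatorname{tr}A(I+A)^{-1},$$
and the loss
$$\ell(X)=\|(I+A)^{-1}\Pi^{-1/2}X\|_F^2.$$
The state is *admissible* if $\min_j\pi_j\ge k/n$, $\sum_j\pi_j\le K$ and $\operatorname{df}\le r+k$.

We use the following result, specialized to a finite set.

**Fact 1** ([12], Theorem 1.1, inequality (2) with its free parameter set to zero). *Let $U\subseteq\mathbb R^n$ be a subspace of dimension $u\ge2$, and let $b\ge u$. A polynomial-time randomized procedure, depending only on $U$ and $b$, selects $b$ indices and positive weights with the following property. For every $y\in\mathbb R^n$, the weighted least-squares fit $\tilde y\in U$ to the selected entries satisfies*
$$\mathbb E\|y-\tilde y\|^2\le\Big(1+\big(1-\sqrt{(u-1)/b}\big)^{-2}\Big)\operatorname{dist}(y,U)^2.$$

Given an admissible state, an iteration proceeds as follows.

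> **Algorithm 1: iteration $t$ of AdamSS**
>
> 1. Let $U$ be spanned by $r+2k$ leading orthonormal eigenvectors of $A$.
> 2. Draw $K-2k$ fresh indices by Fact 1 and evaluate their gradients at $\theta_t$. Use them to fit every column of $\Pi^{-1/2}X^t$. Multiply the fitted matrix by $\Pi^{1/2}$, and call its rows $h_1,\dots,h_n$.
> 3. Draw $J_1,\dots,J_k$ independently from $p=\pi/\sum_j\pi_j$, and set
> $$\hat G_t=\frac1n\sum_{j=1}^nh_j+\frac1{nk}\sum_{a=1}^k\frac{g^t_{J_a}-h_{J_a}}{p_{J_a}}.$$
> 4. Apply (2).
> 5. Spend the remaining $k$ gradient evaluations on learning the state (Section 4.2).

The first theorem holds for any admissible states determined by the past. Proofs are in the appendix.

**Theorem 1.** *Let $\ell_t$ be the loss of the state used at iteration $t$, and let $\mathbb E_t$ denote expectation given the past. Then $\mathbb E_t\hat G_t=G_t$ and*
$$\mathbb E_t\|\hat G_t-G_t\|^2\le\frac{\kappa^5}{n^2}\ell_t(X^t)\le\frac{\kappa^6L^2}{K}.\tag{3}$$
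*Moreover,*
$$R(T)\le\rho\,\mathbb E\sum_{i=1}^d\|G_{1:T,i}\|+\rho\sqrt{dV}.\tag{4}$$

The first term of (4) has the form of the full-batch bound. The second is the cost of sampling, which we now control.

### 4.2 Update of the State $(\pi,\Gamma)$

Divide time into epochs of $\nu=\lceil n/k\rceil$ iterations. Keep two states, one for odd epochs and one for even epochs. With $\varepsilon=k/n$, both start at $(\varepsilon\mathbf 1,0)$.

For each epoch $e$, independently draw an iteration $\tau_e$ uniformly from that epoch and a standard Gaussian vector $\xi_e\in\mathbb R^d$. During epoch $e+1$, step 5 evaluates all $n$ gradients at the stored point $\theta_{\tau_e}$. It keeps one number per example, forming
$$x_e=\frac{\sqrt k}{nL}X^{\tau_e}\xi_e\in\mathbb R^n.$$
This vector updates the state used in epoch $e$, in time for epoch $e+2$. To describe the update, put
$$N(\pi,\Gamma)=\Pi-\Pi(\Pi+\Gamma)^{-1}\Pi,\qquad F_\Gamma(\pi)_j=\sqrt{\varepsilon^2+N(\pi,\Gamma)_{jj}}.$$
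Inequalities between vectors are entrywise.

> **Algorithm 2: update of a state by a vector $x$**
>
> 1. Set $\Gamma\leftarrow\Gamma+xx^\top$.
> 2. Set $\pi\leftarrow F_\Gamma(\pi)$. Repeat this step until $F_\Gamma(\pi)\le2\pi$.
> 3. If $\operatorname{df}>r+k$, reset the state to $(\varepsilon\mathbf 1,0)$.

**Lemma 1.** *Step 2 of Algorithm 2 stops after $O(\log\log n)$ repetitions, and all states used are admissible. On every interval $\mathcal I$,*
$$V(\mathcal I)\le\frac{104\,\kappa^7}{K}\left(\frac{M_r(\mathcal I)}{n^2}+L^2\min\{n,|\mathcal I|\}\right).$$
*This remains true if (2) is replaced by any rule that chooses $\theta_t$ from earlier estimates and independent randomness.*

Theorem 1 and Lemma 1 together give our main result.

**Theorem 2.** *AdamSS uses at most $K$ gradient evaluations per iteration and satisfies, for every $T\ge1$,*
$$R(T)\le\rho\,\mathbb E\sum_{i=1}^d\|G_{1:T,i}\|+11\rho\,\kappa^{7/2}\sqrt{\frac dK}\left(\frac{\sqrt{M_r}}{n}+L\sqrt{\min\{n,T\}}\right).\tag{5}$$
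*More generally, for every deterministic partition of $\{1,\dots,T\}$ into intervals $\mathcal I_1,\dots,\mathcal I_S$, the bound holds with $\sum_sM_r(\mathcal I_s)$ in place of $M_r$ and $\min\{Sn,T\}$ in place of $\min\{n,T\}$. The method needs neither $T$ nor the partition.*

Suppose $r/K$ is bounded away from one, so that $\kappa=O(1)$. Then (5) compares with (1) as follows.

- The first term is at most $\rho\,d\sqrt T\sup_t\|G_t\|_\infty$, and it shrinks when the full gradients are small.
- The second term has $M_r$ in place of $M$.
- The third term is bounded in $T$. Since $\sqrt{\min\{n,T\}}\le(nT)^{1/4}$, it is never of larger order than the remainder in (1) when $p_{\min}\le1/(2n)$.

The whole bound is also always $O(\rho L\sqrt{dT})$, compared with the leading term $d\sqrt T$ in [2, 5].

The method departs from the protocol of [2] in two ways: $k$ evaluations per iteration are made at an earlier iterate, and the weights of the examples in $\hat G_t$ may be negative. Computing these weights takes time polynomial in $n$ and independent of $d$. Combining the gradients then takes $O(Kd)$ time.

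### 4.3 Comparison with Importance Sampling

We first bound $M_r$ in two settings. In neither does the method need to know the structure.

**Lemma 2.** *(a) Suppose there are maps $\psi_1,\dots,\psi_r:\mathcal X\to\mathbb R^d$ and scalars $b_{ja}$ with $\sup_\theta\|g_j(\theta)-\sum_ab_{ja}\psi_a(\theta)\|\le\eta_j$. Then $M_r\le T(\sum_j\eta_j)^2$.*

*(b) Let $f_j(\theta)=\max\{0,1-\langle z_j,\theta\rangle\}$ and $g_j(\theta)=-z_j\mathbf 1\{\langle z_j,\theta\rangle<1\}$. Suppose $\|z_j\|\le L$ and the $z_j$ span a space of dimension $s\ge1$. Then $M_r\le17n^2L^2T\,r^{-1/(s+1)}$ for $r\ge1$.*

**Theorem 3.** *Let $K\ge12$ and $r=\lfloor K/2\rfloor$. The following bounds hold with absolute implied constants.*

*(a) For every data set as in Lemma 2(b),*
$$R(T)\le\rho\,\mathbb E\sum_i\|G_{1:T,i}\|+O\Big(\rho L\sqrt d\,\big(\sqrt T\,K^{-\frac12-\frac1{2s+2}}+\sqrt{n/K}\big)\Big).$$

*(b) If the average $f$ is convex and $L_f$-smooth on $\mathbb R^d$, with $G_t=\nabla f(\theta_t)$ and $\nabla f(\theta^*)=0$, then*
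$$R(T)\le2\rho^2dL_f+O\Big(\rho\sqrt{d/K}\,\big(\sqrt{M_r}/n+L\sqrt n\big)\Big).$$

For a concrete separation, let $n$ be even, let $\mathcal X=[-\frac12,\frac12]$, and take
$$f_j(\theta)=\theta^2/2+(-1)^j\psi(\theta).$$
Here $\psi$ is any continuous piecewise linear function with slopes $\pm1$, and $g_j$ is the right derivative. The choice $\psi(\theta)=\theta$ is a least-squares problem.

At every point, $\frac1n\sum_j|g_j|=1$. By Cauchy–Schwarz, the importance-weighted average of $K$ independent draws from any $p$ has variance
$$\frac1K\Big(\frac1{n^2}\sum_j\frac{g_j^2}{p_j}-\theta^2\Big)\ge\frac3{4K}.$$
This holds even if $p$ is chosen anew at each iteration after seeing all the gradients. In contrast, $M_2=0$ by Lemma 2(a). For fixed $\alpha$ and $\beta_1$, Theorem 3(b) gives AdamSS regret $O(1+\sqrt{n/K})$ for all $T$. Table 1 summarizes the comparison.

**Table 1.** Cumulative variance, with $\kappa=O(1)$, $r\ge2$ and constants omitted.

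| Sampler | General bound | On the example |
|---|---|---|
| AdamBS [2], as stated | $\frac{M}{n^2K}+\frac{R_\phi L^2\sqrt{nT}}{K(np_{\min})^2}$ | $\Omega(T/K)$ |
| Borsos et al. [4], $K=1$, $T\ge n$ | $\frac{M_0}{n^2}+L^2n^{1/3}T^{2/3}$ | $\Omega(T)$ |
| Ideal importance sampling | $\frac1K\mathbb E\sum_t\big(\frac1n\sum_j\lVert g_j^t\rVert\big)^2$ | $\Omega(T/K)$ |
| AdamSS | $\frac{M_r}{n^2K}+\frac{L^2\min\{n,T\}}K$ | $O(n/K)$ |

The next theorem limits what any method can achieve.

**Theorem 4.** *Let $n$ be even, let $q\le KT$ divide $n$, and let $0<\sigma\le1$. Consider any randomized method that makes $K$ value-and-subgradient queries per iteration, at arbitrary points. There is an instance with convex $f_j$, $L=\sqrt2$, $\mathcal X=[-1,1]^d$ and $d\le7KT$ on which*
$$R(T)\ge\frac\sigma8\sqrt{\frac{dT}K},$$
*while*
$$\sum_i\|G_{1:T,i}\|\le\sigma\sqrt{dT/q},\qquad M_0\ge n^2T,\qquad M_1\le\sigma^2n^2T,\qquad M_{q+1}=0.$$

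Take $q\gg K$ and $\sigma^2T\gg n$. The first and third terms of (5) are then negligible, and for $1\le r\le K/2$ the lower bound matches the second term up to a constant. This holds with $M_r/M_0\le\sigma^2$ arbitrarily small. Also, since $M_{q+1}=0$, no bound of the form (5) can hold with uniform constants when $r/K\to\infty$.

## 5 Conclusion

Adam can compete with the best combination of a sampling distribution and a subspace of dimension proportional to the batch size. The additive cost of learning this combination does not grow with the horizon. Appendix D carries the variance guarantee over to nonconvex losses.

The results concern gradient evaluations, and we report no experiments. The constants are large, and the sampler needs more arithmetic than the $O(K\log n)$ per iteration of AdamBS. Our lower bound is high-dimensional and does not show that the third term of (5) is optimal.

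## A Proof of Theorem 1

**Variance.** Condition on the past and on the predictions $h_j$, and let $H$ have rows $h_j$. Step 3 of Algorithm 1 is then unbiased, with variance at most
$$\frac1{n^2k}\sum_j\frac{\|g_j^t-h_j\|^2}{p_j}\le\frac{\kappa}{n^2}\|\Pi^{-1/2}(X^t-H)\|_F^2.$$

Put $u=r+2k$ and $b=K-2k$. Since $b-u\ge2k$,
$$1-\sqrt{(u-1)/b}\ge\frac{b-u}{2b}\ge\frac1{\kappa-2}.$$
The factor in Fact 1 is therefore at most $1+(\kappa-2)^2\le\kappa^2$. Let $P$ be the orthogonal projection onto $U$. Applying Fact 1 to each column gives
$$\mathbb E_t\|\hat G_t-G_t\|^2\le\frac{\kappa^3}{n^2}\|(I-P)\Pi^{-1/2}X^t\|_F^2.$$

Let $a$ be the $(u+1)$-th largest eigenvalue of $A$. Then $ua/(1+a)\le\operatorname{df}\le u-k$, so $1+a\le u/k\le\kappa$. Hence $I-P\preceq\kappa^2(I+A)^{-2}$, which proves the first inequality in (3). The second follows from $\ell_t(X^t)\le\|\Pi^{-1/2}X^t\|_F^2\le n^2L^2/k$.

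**Regret.** We treat constant momentum as in [20]. Define
$$a_{t,i}=\sqrt{tv_{t,i}}=\|\hat G_{1:t,i}\|,\qquad\|y\|_t^2=\sum_ia_{t,i}y_i^2,\qquad\Lambda=\sum_ia_{T,i}.$$
If $a_{t,i}=0$ then $m_{t,i}=0$, and we read $0/0$ as $0$. For any $\theta\in\mathcal X$, put
$$w_t=\langle m_t,\theta_{t+1}-\theta\rangle,\qquad b_t=\langle m_t,\theta_t-\theta_{t+1}\rangle.$$
The optimality condition for (2), tested at $\theta$ and at $\theta_t$, gives
$$w_t\le\frac{\|\theta_t-\theta\|_t^2-\|\theta_{t+1}-\theta\|_t^2}{2\alpha},\qquad\|\theta_{t+1}-\theta_t\|_t^2\le\alpha b_t.$$
Since $a_{t,i}$ is nondecreasing in $t$, the first inequality sums to $\sum_tw_t\le D^2\Lambda/(2\alpha)$. The second, with Cauchy–Schwarz, gives $b_t\le\alpha\sum_im_{t,i}^2/a_{t,i}$.

By Jensen's inequality, $m_{t,i}^2\le(1-\beta_1)\sum_{s\le t}\beta_1^{t-s}\hat G_{s,i}^2$. Therefore
$$\sum_tb_t\le\alpha\sum_{i,s}\frac{\hat G_{s,i}^2}{a_{s,i}}\le2\alpha\sum_{i,s}(a_{s,i}-a_{s-1,i})=2\alpha\Lambda.$$
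Also $w_T\le D\|m_T\|_1\le D\Lambda$.

Now sum the identity $(1-\beta_1)\langle\hat G_t,\theta_t-\theta\rangle=w_t+b_t-\beta_1w_{t-1}$, where $w_0=0$. On every sample path and for every $\theta\in\mathcal X$, this gives
$$\sum_t\langle\hat G_t,\theta_t-\theta\rangle=\sum_tw_t+\frac{\beta_1w_T+\sum_tb_t}{1-\beta_1}\le\rho\Lambda.\tag{6}$$
Take $\theta=\theta^*$. Convexity and unbiasedness give $R(T)\le\rho\,\mathbb E\Lambda$. The triangle and Cauchy–Schwarz inequalities give $\mathbb E\Lambda\le\mathbb E\sum_i\|G_{1:T,i}\|+\sqrt{dV}$, which proves (4). ∎

## B Proof of Theorem 2

Sum Lemma 1 over the intervals of the partition, insert the result in (4), and use $\sqrt{104}<11$. This gives Theorem 2, so it remains to prove Lemma 1.

### B.1 The weights increase between resets

The matrix $N=N(\pi,\Gamma)$ is the parallel sum of $\Pi$ and $\Gamma$. Completing the square gives
$$y^\top Ny=\min_w\big\{(y-w)^\top\Pi(y-w)+w^\top\Gamma w\big\}.$$
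Thus $0\preceq N\preceq\Pi$, the matrix $N$ is monotone in both arguments, and $N(c\pi,\Gamma)\preceq cN(\pi,\Gamma)$ for $c\ge1$. It follows that $F_\Gamma(\pi)$ is monotone in both arguments and that $F_\Gamma(c\pi)\le\sqrt c\,F_\Gamma(\pi)$.

Call a state *balanced* if
$$\varepsilon\mathbf 1\le\pi\le F_\Gamma(\pi)\le2\pi.$$
The initial state is balanced. Start Algorithm 2 from a balanced state. Step 1 preserves $\pi\le F_\Gamma(\pi)$. By monotonicity, each repetition of step 2 preserves this inequality and does not decrease $\pi$.

After step 1, the bound $N_{jj}\le\pi_j$ gives $F_\Gamma(\pi)\le c\pi$ with $c=\sqrt{1+n}$. Each repetition replaces $c$ by $\sqrt c$, because
$$F_\Gamma(F_\Gamma(\pi))\le F_\Gamma(c\pi)\le\sqrt c\,F_\Gamma(\pi).$$
So step 2 reaches a balanced state after $O(\log\log n)$ repetitions.

We have $N=\Pi^{1/2}A(I+A)^{-1}\Pi^{1/2}$, and hence $\operatorname{df}=\sum_jN_{jj}/\pi_j$. In a balanced state, $\pi_j^2\le\varepsilon^2+N_{jj}$ implies $\pi_j\le\varepsilon+N_{jj}/\pi_j$. Every balanced state therefore satisfies
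$$\sum_j\pi_j\le k+\operatorname{df},\qquad N_{jj}\le4\pi_j^2.\tag{7}$$
By step 3, every state used has $\operatorname{df}\le r+k$ and $\sum_j\pi_j\le r+2k$. It is thus admissible.

### B.2 A reset is costly for every comparator

**Lemma B.1.** *If $(\pi,ZZ^\top)$ is balanced, then $\operatorname{df}\le r+2\sqrt{c_{p,W}(Z)}$ for every $p$ and every $W$ of dimension at most $r$.*

*Proof.* Let $\zeta_j^\top$ be the rows of $Z$, and put $B=I+\sum_j\zeta_j\zeta_j^\top/\pi_j$. Woodbury's identity gives $N=ZB^{-1}Z^\top$, so $\operatorname{df}=\operatorname{tr}(I-B^{-1})$. Since $B\succeq I$, (7) gives
$$\|B^{-1}\zeta_j\|^2\le\zeta_j^\top B^{-1}\zeta_j=N_{jj}\le4\pi_j^2.$$

Let $H$ attain $c_{p,W}(Z)$, and let $Q$ be the orthogonal projection onto its row space. This space has dimension at most $r$, so $\operatorname{tr}Q(I-B^{-1})\le r$. For the remaining part, use $I-B^{-1}=B^{-1}\sum_j\zeta_j\zeta_j^\top/\pi_j$ to obtain
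$$\operatorname{tr}(I-Q)(I-B^{-1})=\sum_j\frac{\langle(I-Q)\zeta_j,B^{-1}\zeta_j\rangle}{\pi_j}\le2\sum_j\|\zeta_j-H_j\|\le2\sqrt{c_{p,W}(Z)}.$$
The last step is Cauchy–Schwarz with $\sum_jp_j=1$. ∎

### B.3 Growth of the weights pays for the loss

Fix a balanced state and a vector $x$. Define
$$z=\Pi(\Pi+\Gamma)^{-1}x,\qquad s=x^\top(\Pi+\Gamma)^{-1}x,\qquad\delta_j=\sqrt{\pi_j^2+\frac{z_j^2}{1+s}}-\pi_j,$$
and let $\delta=\sum_j\delta_j$.

**Lemma B.2.** *Steps 1 and 2 of Algorithm 2 increase $\sum_j\pi_j$ by at least $\delta$, and $0\le\delta\le\frac12$. If $x$ is a centered Gaussian vector with $\mathbb Ex_j^2\le k/n^2$ for all $j$, then $\mathbb E\delta\ge\frac1{22}\mathbb E\ell(x)$.*

*Proof.* By Sherman–Morrison, step 1 adds $zz^\top/(1+s)$ to $N$. Since $F_\Gamma(\pi)\ge\pi$ before the update, the first execution of step 2 raises $\pi_j$ by at least $\delta_j$. Later executions do not lower it.

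The definitions give
$$\ell(x)=\sum_jz_j^2/\pi_j\le s\le x^\top\Pi^{-1}x.$$
Hence $\delta\le\ell(x)/(2(1+s))\le\frac12$.

For the lower bound, the inequality $\sqrt{1+y}-1\ge y/(2+y/2)$ for $y\ge0$ yields
$$\delta_j\ge\frac{z_j^2}{\pi_jY_j},\qquad Y_j=2+2s+\frac{z_j^2}{2\pi_j^2}.$$
Since $\pi_j\ge k/n$ and $k\ge1$, we have $\mathbb Es\le\mathbb Ex^\top\Pi^{-1}x\le1$ and $\mathbb Ex_j^2\le\pi_j^2$.

Next, $z=x-N\Pi^{-1}x$. Cauchy–Schwarz, $N\preceq\Pi$ and (7) give
$$(N\Pi^{-1}x)_j^2\le N_{jj}\,x^\top\Pi^{-1}N\Pi^{-1}x\le4\pi_j^2\,x^\top\Pi^{-1}x.$$
By Minkowski's inequality, $\mathbb Ez_j^2\le9\pi_j^2$.

Centered jointly Gaussian variables satisfy $\mathbb E[a^2b^2]\le3\,\mathbb Ea^2\,\mathbb Eb^2$. The variable $z_j$ is linear in $x$, and $s$ is a sum of squares of linear functions of $x$. Therefore
$$\mathbb E[z_j^2Y_j]\le\big(2+6+\tfrac{27}2\big)\mathbb Ez_j^2\le22\,\mathbb Ez_j^2.$$
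Finally, $(\mathbb Ez_j^2)^2\le\mathbb E[z_j^2/Y_j]\,\mathbb E[z_j^2Y_j]$, so $\mathbb E\delta_j\ge\mathbb Ez_j^2/(22\pi_j)$. Sum over $j$. ∎

### B.4 Proof of Lemma 1

Termination and admissibility were shown in B.1. Put $\lambda=n^2\nu L^2/k$.

Condition on all randomness up to the end of epoch $e$, except $(\tau_e,\xi_e)$. This fixes the state used in epoch $e$ and all its matrices $X^t$. The pair $(\tau_e,\xi_e)$ keeps its original law, because it first affects the iterates in epoch $e+2$. The conditional mean of $x_ex_e^\top$ is therefore $\lambda^{-1}\sum_{t\in e}X^t(X^t)^\top$. Given $\tau_e$ as well, $x_e$ meets the Gaussian hypothesis of Lemma B.2.

The vector $x_e$ updates exactly the state that was used in epoch $e$. Write $\delta^{(e)}$ for the value of $\delta$ in this update. For any fixed $p$ and $W$ with $\dim W\le r$, we obtain
$$\mathbb E\sum_{t\in e}\ell_t(X^t)\le22\lambda\,\mathbb E\delta^{(e)},\qquad\mathbb E\,c_{p,W}(x_e)=\frac1\lambda\mathbb E\sum_{t\in e}c_{p,W}(X^t).\tag{8}$$

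Split the epochs of each parity into *phases*. A phase ends with an epoch whose update causes a reset. Within a phase, $\sum_j\pi_j$ starts at $k$ and stays at most $r+2k$ until that last update. By Lemma B.2, the sum of $\delta^{(e)}$ over any phase, finished or not, is at most $r+k+\frac12\le K$.

Just before a reset the state is balanced, $\operatorname{df}>r+k$, and $\Gamma$ is the sum of $x_ex_e^\top$ over the phase. By Lemma B.1, every finished phase satisfies
$$\sum_{e\in\text{phase}}c_{p,W}(x_e)>k^2/4.$$

Let $\mathcal E$ be the set of epochs contained in $\mathcal I$. Among the phases of one parity that meet $\mathcal E$, all except possibly the first and last are finished and contained in $\mathcal E$. On every sample path, then,
$$\sum_{e\in\mathcal E}\delta^{(e)}\le K\Big(4+\frac4{k^2}\sum_{e\in\mathcal E}c_{p,W}(x_e)\Big).$$
Take expectations, apply (8), and take the infimum over $p$ and $W$:
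$$\mathbb E\sum_{e\in\mathcal E}\sum_{t\in e}\ell_t(X^t)\le88K\lambda+\frac{88K}{k^2}M_r(\mathcal I).$$

Fewer than $2\nu$ iterations of $\mathcal I$ lie outside these epochs. Using both inequalities in (3),
$$V(\mathcal I)\le\frac{88\kappa^7M_r(\mathcal I)}{n^2K}+\Big(88+\frac2K\Big)\kappa^6\nu L^2.$$
Since $k\le n/6$, we have $\nu\le\frac76\kappa n/K$. The last term is thus at most $104\kappa^7nL^2/K$, which proves the lemma when $|\mathcal I|\ge n$. For shorter intervals, sum the last bound in (3). ∎

## C Proofs about Comparison with Importance Sampling

### C.1 Proof of Lemma 2

(a) Let $W$ be spanned by the $r$ vectors $(b_{ja})_{j\le n}$. Then $c_{p,W}(X^t)\le\sum_j\eta_j^2/p_j$. The infimum of the right side over $p$ is $(\sum_j\eta_j)^2$.

(b) The indicators $\chi_j(\theta)=\mathbf 1\{\langle z_j,\theta\rangle<1\}$ form a class of VC dimension at most $v=s+1$. By Haussler's theorem [21], for every probability measure $\mu$ and $0<\eta\le1$, such a class has an $\eta$-net in $L^1(\mu)$ consisting of at most $e(v+1)(2e/\eta)^v$ of its members.

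Let $\mu$ be the average of the laws of $\theta_1,\dots,\theta_T$, and take
$$\eta=2e\big(es(v+1)/r\big)^{1/v}\le17r^{-1/v}.$$
The inequality uses $s(s+2)\le3^s$. If $\eta>1$, the claim follows from $M_r\le n^2L^2T$.

Otherwise the net has at most $r/s$ members. Let $\chi_{a(j)}$ be a member nearest to $\chi_j$, and predict $g_j$ by $-z_j\chi_{a(j)}$. Every column of the prediction lies in the span of the vectors
$$\big(\mathbf 1\{a(j)=a\}\langle z_j,w\rangle\big)_{j\le n},\qquad \chi_a\text{ in the net},\ w\in\mathbb R^d.$$
This span is deterministic and has dimension at most $r$. With uniform $p$, the expected total cost is at most $n^2L^2T\eta$. ∎

### C.2 Proof of Theorem 3

Here $\kappa\le24$. Part (a) follows by inserting Lemma 2(b) into (5).

For (b), smoothness gives $\|G_t\|^2\le2L_f(f(\theta_t)-f(\theta^*))$. The first term of (5) is therefore at most
$$\rho\sqrt{2dL_fR(T)}\le\tfrac12R(T)+\rho^2dL_f.$$
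Rearranging proves the claim. ∎

### C.3 Proof of Theorem 4

We use copies of the classical hidden-sign function of Nemirovski and Yudin. Put $b=1+\lceil4KT/q\rceil$ and $d=qb+1\le7KT$. Write $\theta=(\theta^{(0)},\theta^{(1)},\dots,\theta^{(q)})$, with $\theta^{(0)}$ a scalar and the other blocks in $\mathbb R^b$.

Split the examples into $q$ equal groups and draw independent uniform signs $s_{a,i}$. For $j$ in group $a$, set
$$f_j(\theta)=(-1)^j\theta^{(0)}+\sigma\max_{i\le b}s_{a,i}\theta_i^{(a)}.$$
Then $\min_{\mathcal X}f=-\sigma$.

To answer a query, scan the relevant block in decreasing order of $|\theta_i^{(a)}|$, breaking ties by index. Reveal the signs one at a time, and stop at the first $i$ with $s_{a,i}\theta_i^{(a)}=|\theta_i^{(a)}|$. This index attains the maximum, so it determines the value and a subgradient. If the scan never stops, all signs of the block are known, and we use the first maximizer.

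Each newly revealed sign stops the scan with probability at least $\frac12$. So at most $2KT$ signs are revealed in expectation. At any iteration, the expected number of blocks with at least $b-1$ revealed signs is thus at most $q/2$.

Every other block has two hidden signs, which are uniform given the history. Its maximum at $\theta_t$ is therefore nonnegative with conditional probability at least $\frac34$. Since every block's maximum is at least $-1$, averaging over the signs gives
$$R(T)\ge\frac38\sigma T\ge\frac\sigma8\sqrt{dT/K}.$$
Some fixed choice of signs attains this bound.

It remains to check the four properties.

- We have $\|G_t\|=\sigma/\sqrt q$, so $\sum_i\|G_{1:T,i}\|\le\sigma\sqrt{dT/q}$.
- Every gradient has norm at least one, so $M_0\ge n^2T$.
- Uniform $p$ and the span of $((-1)^j)_j$ give $M_1\le\sigma^2n^2T$.
- Adding the $q$ group indicators to this span gives $M_{q+1}=0$. ∎

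## D Nonconvex Losses with Subspace Sampling

Lemma 1 does not use convexity, so it can be combined with the reduction of Cutkosky, Mehta and Orabona [22]. Let each $f_j$ be differentiable and $L$-Lipschitz on $\mathbb R^d$, and suppose $f(y_0)-\inf f\le C_0$.

Divide $T$ iterations into blocks of length $b$, where $b$ divides $T$. Fix a radius $\gamma>0$ and put $\eta=\gamma/b$. In each block, start (2) afresh on a variable $\Delta_t\in[-\eta,\eta]^d$, with $\beta_1=0$ and $\alpha=\eta$. Set $y_t=y_{t-1}+\Delta_t$, and estimate the gradient at $\theta_t=y_{t-1}+\omega_t\Delta_t$, where the $\omega_t$ are independent and uniform on $[0,1]$. The sampler runs without interruption.

**Theorem D.1.** *The query points of each block lie in an $\ell_\infty$-ball of radius $\gamma$. For a uniformly random block $\mathcal B$,*
$$\mathbb E\Big\|\frac1b\sum_{t\in\mathcal B}\nabla f(\theta_t)\Big\|_1\le\frac{C_0b}{\gamma T}+\sqrt{\frac d{bT}}\left(4\Big(\mathbb E\sum_{t=1}^T\|G_t\|^2\Big)^{1/2}+5\sqrt V\right),$$
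*where $V\le104\kappa^7K^{-1}\big(M_r/n^2+L^2\min\{n,T\}\big)$.*

*Proof.* The first claim follows from $b\eta=\gamma$, and the bound on $V$ is Lemma 1. Integration along each step and unbiasedness give
$$-C_0\le\mathbb E[f(y_T)-f(y_0)]=\mathbb E\sum_t\langle\hat G_t,\Delta_t\rangle.$$
On a block $\mathcal B$, apply (6) with $\rho=4\eta$ and comparator $-\eta\operatorname{sign}(\sum_{t\in\mathcal B}\hat G_t)$:
$$\sum_{t\in\mathcal B}\langle\hat G_t,\Delta_t\rangle\le-\eta\Big\|\sum_{t\in\mathcal B}\hat G_t\Big\|_1+4\eta\sum_i\Big(\sum_{t\in\mathcal B}\hat G_{t,i}^2\Big)^{1/2}.$$
The sum over $i$ has expectation at most $(d\,\mathbb E\sum_{t\in\mathcal B}\|G_t\|^2)^{1/2}+\sqrt{dV(\mathcal B)}$. The errors $\hat G_t-G_t$ are martingale differences, so
$$\mathbb E\Big\|\sum_{t\in\mathcal B}(\hat G_t-G_t)\Big\|_1\le\sqrt{dV(\mathcal B)}.$$
Sum over the $T/b$ blocks, apply Cauchy–Schwarz, and divide by $\eta T$. ∎
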